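\documentclass[preprint,a4paper,nopreprintline]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}
\begin{frontmatter}
\title{Growth criteria for global null controllability of a parabolic--elliptic
chemotaxis system by one Neumann control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $w_t=w_{xx}+f(u)w_x$, $u_{xx}-u=w$ on an interval, with
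one Neumann control for $w$. Let $f$ be locally Lipschitz and, on each
half-line, bounded above or bounded below. We show that every bounded initial
state can be steered to every constant in every positive time if the mean
values of $f$ are unbounded below, or if the positive part of $f$ satisfies
an Osgood growth condition. If $f$ tends to $+\infty$ at both ends fast enough
for the corresponding integral to converge, global null controllability fails
at every time, and the known radius $e^{-C/T}$ of local controllability has the
optimal form as $T\to0$. This settles the question for all polynomials, and
for all even or odd $f$ that are monotone near infinity. For
$f(u)=\log^p(2+|u|)$, global null controllability holds exactly when $p\le1$.
The main tool is a rapidly oscillating boundary layer, which acts on the drift
in the whole interval through the elliptic equation.
\end{abstract}
\end{frontmatter}

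\section{Introduction}

Fix $L>0$ and a locally Lipschitz function $f:\mathbb R\to\mathbb R$.
For $T>0$ we study the control system
\begin{equation}\label{sys}
\begin{cases}
w_t=w_{xx}+f(u)w_x,\qquad u_{xx}-u=w,&(t,x)\in Q:=(0,T)\times(0,L),\\
w_x(t,0)=g(t),\qquad w_x(t,L)=0,&t\in(0,T),\\
u_x(t,0)=u_x(t,L)=0,&t\in(0,T),\\
w(0,x)=w_0(x),&x\in(0,L).
\end{cases}
\end{equation}
The only input is $g$, and no sign condition is imposed on it or on the state.

Bapu \cite{Bapu} proved that small initial data can be brought to rest in any
time. We ask for which $f$ the smallness assumption can be removed. The answer
depends on the sign of $f$ at infinity and, when that sign is positive, on an
integral condition with a logarithmic threshold.

\subsection{Weak solutions and the main theorems}

We work with the solutions of \cite{Bapu}.

\begin{definition}
Given $w_0\in L^\infty(0,L)$ and $g\in L^\infty(0,T)$, a weak solution of
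\eqref{sys} consists of a function
$$
w\in L^2(0,T;H^1(0,L))\cap H^1(0,T;(H^1(0,L))^*)\cap L^\infty(Q),\qquad w(0)=w_0,
$$
and of the solution $u(t)\in H^2(0,L)$ of the elliptic problem with source
$w(t)$, such that for a.e.\ $t$
$$
\langle w_t,\varphi\rangle+\int_0^L\big(w_x\varphi_x-f(u)w_x\varphi\big)\,dx
+g(t)\varphi(0)=0,\qquad\varphi\in H^1(0,L).
$$
\end{definition}

\begin{definition}
We call \eqref{sys} globally null controllable at time $T$ if, for each
$w_0\in L^\infty(0,L)$, some $g\in L^\infty(0,T)$ produces a weak solution
with $w(T)=0$.
\end{definition}

Write $f_\pm=\max\{\pm f,0\}$. We use the mean values and monotone envelopes
$$
\av{\phi}{s}=\frac1s\int_0^s\phi(r)\,dr\quad(s\ne0),\qquad
f^*(s)=1+\max_{|r|\le s}f_+(r),\qquad
f_*(s)=1+\inf_{|r|\ge s}f_+(r).
$$
The positive result assumes that
\begin{equation}\tag{S}\label{S}
\text{on each of $(-\infty,0]$ and $[0,\infty)$, the function $f$ is bounded
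above or bounded below.}
\end{equation}
This holds whenever $f$ has limits, finite or infinite, at $\pm\infty$.

\begin{theorem}\label{thm:pos}
Assume \eqref{S} and one of the conditions
\begin{gather}
\inf_{s\ne0}\av{f}{s}=-\infty,\tag{A}\label{A}\\
\int_1^\infty\frac{ds}{s f^*(s)}=\infty.\tag{B}\label{B}
\end{gather}
Then for all $T>0$, $w_0\in L^\infty(0,L)$ and $c\in\mathbb R$ there are
$g\in L^\infty(0,T)$ and a weak solution of \eqref{sys} with $w(T)=c$ and
$u(T)=-c$.
\end{theorem}

Condition \eqref{A} holds if $f$ tends to $-\infty$ at one end of the real
line, at any rate. It puts no upper bound on the growth of $|f|$.

\begin{theorem}\label{thm:neg}
Assume that
\begin{equation}\tag{C}\label{C}
\int_1^\infty\frac{ds}{s f_*(s)}<\infty,
\end{equation}
and let $0<l<L$. There is $C=C(f,L,l)$ such that, for all $T>0$,
$c\in\mathbb R$ and $g\in L^\infty(0,T)$, every weak solution with
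$w_0\equiv c$ is continuous on $[0,T]\times(0,L]$ and satisfies
\begin{equation}\label{universal}
|w(T,L)-c|\le\exp\Big(C(1+T)-\frac{l^2}{4T}\Big).
\end{equation}
In particular, \eqref{sys} is not globally null controllable at any time.
\end{theorem}

Let $\varrho(T)$ be the supremum of the radii of the balls in $L^\infty(0,L)$,
centred at zero, whose elements are all null controllable at time $T$. Under
\eqref{C}, the theorem of \cite{Bapu} and \eqref{universal} give
$$
\exp\big(-c_1(1+T+1/T)\big)\le\varrho(T)\le\exp\big(C(1+T)-l^2/(4T)\big).
$$
For such $f$, the term $1/T$ in the smallness condition is therefore of the
right order.

\begin{corollary}\label{cor}
In each of the following two classes, \eqref{sys} is globally null
controllable either at every time or at no time.
\begin{enumerate}
\item[(i)] If $f$ is a polynomial, controllability fails if and only if $f$
has positive even degree and a positive leading coefficient.
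\item[(ii)] If $f$ is even or odd, and monotone on some interval
$[s_0,\infty)$, controllability fails if and only if $f$ is even and
$\int_1^\infty\frac{ds}{s(1+f_+(s))}<\infty$.
\end{enumerate}
\end{corollary}

Thus $f(u)=\pm u$, $\pm u^3$ and $-u^2$ give globally null controllable
systems, and $f(u)=u^2$ does not. For $f(u)=\log^p(2+|u|)$, the system is
globally null controllable if and only if $p\le1$.

\subsection{Related work}

The closest work is \cite{Bapu}. Besides the local theorem, which we use in
the last step of our construction, it observes that a bounded $f$ allows
arbitrary data and that constant targets reduce to the zero target by a
translation. It leaves open the case of large data for unbounded $f$, and the
optimality of its smallness condition. We know of no other large data result
for \eqref{sys}. For semilinear heat equations, Doubova, Fern\'andez-Cara,
Gonz\'alez-Burgos and Zuazua \cite{DFGZ} showed that Carleman estimates and a
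fixed point argument can handle a coefficient of the gradient growing more
slowly than $\log^{1/2}$. Among chemotaxis models, Guo and Zhang \cite{GZ}
obtained a local result in the parabolic--elliptic case. Tao and Yang
\cite{TY} recently obtained a global result for a chemotaxis--fluid system in
which the fluid velocity is also controlled.

For $f(u)=u$, system \eqref{sys} is the viscous Burgers-$\alpha$ system with
$\alpha=1$ and Neumann conditions. With Dirichlet conditions, Araruna,
Fern\'andez-Cara and Souza \cite{AFS13} proved local null controllability and
raised the global question. Ara\'ujo, Fern\'andez-Cara and Souza \cite{AFS21}
reached constant states from arbitrary data using three scalar controls: two
boundary values and a spatially constant force. Such a force is also used for
Burgers equations by Chapouly \cite{Chapouly}, Marbach \cite{Marbach} and
Robin \cite{Robin}. Without it, the viscous Burgers equation is not globally
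null controllable in small time \cite{FG,GI}. Theorem~\ref{thm:pos} uses one
boundary input and no force. Its proof depends on the Neumann condition for
$u$, so it does not decide the Dirichlet problem of \cite{AFS13}.

Several ideas below come from earlier work. Changing the effective dynamics by
fast oscillations of mean zero is the principle of vibrational control
\cite{BBM,BH} and of the convexification step of Agrachev and Sarychev
\cite{AS}. Removing the initial state by a strong transport, and finishing
with a local result, follows Coron's return method \cite{Coron}. The need to
dissipate a residual boundary layer also arises in \cite{Marbach,Robin}.
Travelling waves were used to control viscous conservation laws in
\cite{GG,Leautaud}. Theorem~\ref{thm:neg} rests on a universal bound of the
kind introduced by Keller \cite{Keller} and Osserman \cite{Osserman}, a known
obstruction to controllability for equations with absorption \cite{AT}. The
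difficulty in our setting is that $w$ may be large where $u$ is not.

\subsection{Outline of the proof}

Mass concentrated near $x=0$ changes $u$ everywhere by a multiple of
$\gamma(x)=\cosh(L-x)$. The control can make this mass oscillate rapidly with
mean zero. We show that, for the purpose of approximate controllability,
$f(u)$ may then be replaced by $\int f(u+\sigma\gamma(x))\,\nu(d\sigma)$,
where $\nu$ is any compactly supported probability measure with mean zero.

A very negative averaged drift carries the boundary value at $x=0$ across the
interval. A very positive one spreads the value $w(t,L)$ instead, so in that
case we first bring this single number to zero. Averaging has no effect on a
linear $f$. For linear growth we use a boundary layer of fixed sign and prove
that it dissipates.

For Theorem~\ref{thm:neg} we use a barrier that is infinite at $x=0$. Near a
contact point, the elliptic equation provides a set of controlled measure on
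which either $|u|$ is large or $w$ lies well below the barrier. Either
alternative rules out the contact.

Section~\ref{sec:pre} fixes the framework, and Section~\ref{sec:av} proves the
averaging theorem. Theorems~\ref{thm:pos} and~\ref{thm:neg} are proved in
Sections~\ref{sec:pos} and~\ref{sec:neg}. Section~\ref{sec:com} describes what
remains open.

\section{Preliminary results}\label{sec:pre}

The symbol $\|\cdot\|_p$ denotes a spatial $L^p$ norm. Real numbers are
identified with constant functions. We use two symmetries of \eqref{sys}. The
pair $(-w,-u)$ solves the system with nonlinearity $f(-\,\cdot)$, and
$(w-c,u+c)$ solves it with nonlinearity $f(\cdot-c)$. Both changes preserve
each of \eqref{S}, \eqref{A} and \eqref{B}.

\subsection{The elliptic equation}

The Neumann solution of $u_{xx}-u=h$ is $u=-Kh$, where
$$
Kh(x)=\int_0^LG(x,y)h(y)\,dy,\qquad
G(x,y)=\frac{\cosh(\min\{x,y\})\cosh(L-\max\{x,y\})}{\sinh L}.
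$$
With $\gamma(x)=\cosh(L-x)$, we have
\begin{equation}\label{green}
\frac1{\sinh L}\le G\le\coth L,\qquad |G_x|,|G_y|\le1,\qquad K1=1,\qquad
G(x,0)=\frac{\gamma(x)}{\sinh L}.
\end{equation}
Two integrations by parts give
\begin{gather}
u(x)-u(L)\gamma(x)=\int_x^L\sinh(y-x)h(y)\,dy,\label{volterra}\\
u(x+\rho)-2\cosh(\rho)u(x)+u(x-\rho)
=\int_{-\rho}^{\rho}\sinh(\rho-|y|)h(x+y)\,dy,\label{threepoint}
\end{gather}
the second formula being valid when $[x-\rho,x+\rho]\subset[0,L]$.

\subsection{The linear boundary equation}

It is convenient to prescribe $w(t,0)$ and to read off the Neumann control
afterwards. Put
$$
X=\{h\in W^{3/2,4}(0,L):h'(L)=0\},\qquad
\cW_T=\{w:\ w,w_t,w_{xx}\in L^4(Q),\ w_x(\cdot,L)=0\},
$$
and $P_B=\partial_t-\partial_{xx}-B\partial_x$. We need the following facts
\cite[Chapter II, \S3, and Theorem IV.9.1]{LSU}; the Neumann end is removed
by even reflection.

The space $\cW_T$ embeds continuously in $C([0,T];X)$ and compactly in
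$C([0,T];C^1[0,L])$. Its traces at $x=0$ belong to $W^{7/8,4}(0,T)$, a space
that contains the Lipschitz functions. Given $B\in L^\infty(Q)$,
$k\in L^4(Q)$, $h\in X$ and $d\in W^{7/8,4}(0,T)$ with $d(0)=h(0)$, the
problem
\begin{equation}\label{lin}
P_Bw=k,\qquad w(0)=h,\qquad w(\cdot,0)=d
\end{equation}
has a unique solution in $\cW_T$. Its norm is bounded in terms of $T$, $L$,
$\|B\|_{L^\infty(Q)}$ and the norms of the data.

We call $\phi$ a \emph{supersolution} if $P_B\phi\ge0$ and
$\phi_x(\cdot,L)\ge0$. A supersolution that is nonnegative at $t=0$ and at
$x=0$ is nonnegative, as one sees by testing with $\phi_-$. This comparison
principle still holds if a bounded zero order term is added.

\subsection{Drift laws and approximately reachable states}

A \emph{law} is a map $\cB:C[0,L]\to C[0,L]$ that is Lipschitz on bounded
sets. A \emph{$\cB$-trajectory} is a function $w\in\cW_T$, for some $T>0$,
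such that $w_t=w_{xx}+\cB[w(t)]w_x$. The true law is $\cB_0[h]=f(-Kh)$. A
$\cB_0$-trajectory is a weak solution of \eqref{sys} with the continuous
control $g=w_x(\cdot,0)$.

\begin{lemma}\label{lem:wp}
Let $\cB$ be a law.
\begin{enumerate}
\item[(i)] For $h,d$ as in \eqref{lin}, there is a $\cB$-trajectory with
$w(0)=h$ and $w(\cdot,0)=d$. Its values lie between the smallest and the
largest value of the data $h,d$.
\item[(ii)] Let $\bar w$ be a $\cB$-trajectory. Let $h_n\in X$ converge
uniformly to $\bar w(0)$, and let the laws $\cB_n$ converge to $\cB$ uniformly
on bounded sets. Then there are $\cB_n$-trajectories starting from $h_n$ that
converge uniformly to $\bar w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) To $v\in C(\overline Q)$ with values in the stated range, associate the
solution of \eqref{lin} with $B=\cB[v(t)]$ and $k=0$. By comparison it has
values in the same range. This map is compact, and it is continuous by
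uniqueness for \eqref{lin}. Schauder's theorem gives a fixed point.

(ii) Apply (i) with $d_n=\bar w(\cdot,0)+h_n(0)-\bar w(0,0)$. The trajectories
$w_n$ are uniformly bounded, and $r=w_n-\bar w$ satisfies
$P_{\cB_n[w_n]}r=(\cB_n[w_n]-\cB[\bar w])\bar w_x$. Since $\bar w_x$ is
bounded, comparison with a function of $t$ gives
$\|r(t)\|_\infty\le o(1)+C\int_0^t\|r(s)\|_\infty\,ds$. Gronwall's inequality
concludes the proof.
\end{proof}

For $h\in X$, let $\cR_\tau(h)$ be the set of elements of $X$ that are uniform
limits of final states of $\cB_0$-trajectories starting from $h$ and lasting at
most $\tau$. Trajectories can be concatenated, so Lemma~\ref{lem:wp}(ii) gives
\begin{equation}\label{trans}
k\in\cR_\tau(h)\quad\Longrightarrow\quad\cR_{\tau'}(k)\subset\cR_{\tau+\tau'}(h).
\end{equation}
A law $\cB$ is \emph{admissible} if $\bar w(T)\in\cR_T(\bar w(0))$ for every
$T$ and every $\cB$-trajectory $\bar w\in\cW_T$. By Lemma~\ref{lem:wp}(ii), a
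law that is a limit of admissible laws, uniformly on bounded sets, is
admissible.

\subsection{Two known controllability results}

\begin{theorem}[{\cite[Theorem 1.1]{Bapu}}]\label{thm:local}
There is $c_1=c_1(L,f)>0$ such that, whenever $T>0$ and
$\|w_0\|_\infty\le\exp(-c_1(1+T+1/T))$, some $g\in L^\infty(0,T)$ produces a
weak solution of \eqref{sys} with $w(T)=0$.
\end{theorem}

\begin{lemma}\label{lem:linear}
Let $b\in C[0,L]$, $h\in X$ and $T>0$. There is $w\in\cW_T$ with $P_bw=0$,
$w(0)=h$ and $w(T)=0$.
\end{lemma}

\begin{proof}
Extend $b$ by zero, and $h$ within $W^{3/2,4}$, to $(-L,L)$. By
\cite[Theorem 2]{FGGP} (see also \cite[Proposition 3.2]{Bapu}), there is an
$L^2$ source $v$, supported in $-3L/4\le x\le-L/2$, such that the Neumann
solution of $P_bZ=v$, $Z(0)=h$ vanishes at time $T$. Since $h\in H^1$, we have
$Z\in L^2(H^2)\cap L^\infty(H^1)$, and hence $Z_x\in L^6$ by interpolation.
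Let $\chi$ be a smooth cutoff equal to $1$ on $[0,L]$ and to $0$ for
$x\le-L/4$. Then $\chi Z$ solves the heat equation with an $L^4$ source, so
the restriction of $Z$ to $Q$ belongs to $\cW_T$.
\end{proof}

\section{Averaged drifts from an oscillating control}\label{sec:av}

A \emph{centred measure} is a compactly supported probability measure on
$\mathbb R$ with mean zero. For such a measure $\nu$ and $a\in\mathbb R$, set
$$
f_{\nu,a}(x,u)=\int f\big(u+\sigma a\gamma(x)\big)\,\nu(d\sigma),\qquad
f_\nu=f_{\nu,1}.
$$
The amplitude $a$ will be allowed to depend on the state.

\begin{theorem}\label{thm:av}
Let $\nu$ be a centred measure, and let $a[h]=a_0+\int_0^La_1h\,dx$ with
$a_0\in\mathbb R$ and $a_1\in C^1[0,L]$. Then the law
$\cB[h](x)=f_{\nu,a[h]}(x,-Kh(x))$ is admissible.
\end{theorem}

\begin{proof}
The measure $\nu$ is the distribution, over one period, of a bounded
$2\pi$-periodic function $\xi$ with mean zero. The Fej\'er means of $\xi$ are
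uniformly bounded, have mean zero and converge in $L^1$. The associated laws
therefore converge uniformly on bounded sets, and we may assume that
$\xi(s)=\operatorname{Re}\sum_{n=1}^{n_0}\xi_ne^{ins}$.

Let $\bar w\in\cW_T$ be a $\cB$-trajectory and $\bar u=-K\bar w$. Since
$\bar w_x$ is bounded, the equation and one integration by parts show that
$a[\bar w(t)]$ and $\bar u(t,0)$ are Lipschitz in $t$. For small $\eps>0$, put
$$
a_\eps(t)=a[\bar w(t)]\min\Big\{1,\frac t{\sqrt\eps},\frac{T-t}{\sqrt\eps}\Big\},
\qquad
B_\eps(t,x)=f\big(\bar u(t,x)+a_\eps(t)\xi(t/\eps^2)\gamma(x)\big).
$$
Constants below do not depend on $\eps$. We have
$|a_\eps'|\le C\eps^{-1/2}$ and $|B_\eps|+|\partial_xB_\eps|\le C$. Moreover,
$B_\eps\rightharpoonup^*\cB[\bar w]$ in $L^\infty(Q)$.

\smallskip\noindent\emph{The interior part.}
Let $\hat w$ solve $P_{B_\eps}\hat w=0$ with the same data as $\bar w$ at
$t=0$ and $x=0$. These functions are bounded in $\cW_T$, hence relatively
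compact in $C([0,T];C^1)$. Every limit point solves the linear problem with
drift $\cB[\bar w]$. By uniqueness,
$$
\delta_\eps:=\sqrt\eps+\|\hat w-\bar w\|_{L^\infty(Q)}\longrightarrow0,
\qquad\text{and}\qquad|\hat w_x|\le C.
$$

\smallskip\noindent\emph{The boundary layer.}
With $\operatorname{Re}\sqrt{in}>0$, define
$$
Z(s,y)=-\sinh L\;\operatorname{Re}\sum_{n=1}^{n_0}\xi_n\sqrt{in}\,
e^{ins-\sqrt{in}\,y}.
$$
Then $Z_s=Z_{yy}$ and $\int_0^\infty Z\,dy=-\xi(s)\sinh L$. The function $Z$
and all its derivatives are $O(e^{-y/\sqrt2})$. Let
$\beta(t,s)=f(\bar u(t,0)+a_\eps(t)\xi(s)\gamma(0))$, let $\bar\beta(t)$ be
its mean in $s$, and let
$\Gamma(t,s)=\int_0^s(\beta(t,s')-\bar\beta(t))\,ds'$. Both $\bar\beta$ and
$\Gamma$ are bounded, and are Lipschitz in $t$ with constant $C\eps^{-1/2}$.
Choose a smooth function $\chi(x)$ equal to $1$ near $0$ and to $0$ near $L$,
and set
$$
z(t,x)=\chi(x)a_\eps(t)\Big[\eps^{-1}Z+\Gamma Z_y-\tfrac12\bar\beta\,yZ\Big],
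\qquad s=\frac t{\eps^2},\quad y=\frac x\eps .
$$
Then $z\in\cW_T$ and $z(0)=z(T)=0$. The identity
$$
(\partial_s-\partial_{yy})\big(\Gamma Z_y-\tfrac12\bar\beta\,yZ\big)=\beta Z_y
$$
and the relation $B_\eps=\beta+O(\eps y)$ show that the terms of order
$\eps^{-3}$ and $\eps^{-2}$ in $P_{B_\eps}z$ cancel. The largest remaining
term is $a_\eps'\eps^{-1}Z$. Using also \eqref{green}, we find
\begin{equation}\label{layer}
|P_{B_\eps}z|\le C\eps^{-3/2}e^{-x/(2\eps)},\qquad
|z_x|\le C\eps^{-2}e^{-x/(2\eps)},\qquad
-Kz=a_\eps\,\xi(t/\eps^2)\,\gamma+O(\eps).
\end{equation}

\smallskip\noindent\emph{The remainder.}
Let $w$ be a $\cB_0$-trajectory with $w(0)=\bar w(0)$ and
$w(t,0)=\bar w(t,0)+z(t,0)$. Put $B=f(-Kw)$ and $r=w-\hat w-z$. Then $r$
vanishes at $t=0$ and at $x=0$, and
$$
P_Br=(B-B_\eps)(\hat w_x+z_x)-P_{B_\eps}z.
$$
By \eqref{layer}, the arguments of $f$ in $B$ and $B_\eps$ differ by at most
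$C(\|r(t)\|_1+\delta_\eps)$. Hence there is $C_1$ such that, as long as
$\|r(t)\|_1\le1$,
\begin{equation}\label{rem}
|B|\le C_1,\qquad
|P_Br|\le C_1\big(\|r(t)\|_1+\delta_\eps\big)\big(1+\eps^{-2}e^{-x/(2\eps)}\big).
\end{equation}
Fix a smooth $\psi_0>0$ on $[0,L]$ with $\psi_0\ge9$ near $0$,
$\psi_0'(L)=0$ and $\|\psi_0\|_1\le1/(4C_1)$. For small $\eps$, the function
$\psi=\psi_0-8e^{-x/(2\eps)}$ has a positive lower bound independent of
$\eps$, and $\psi'(L)>0$. We can therefore fix $\mu>0$, independent of $\eps$,
such that
$$
\mu\psi-\psi''-C_1|\psi'|
\ge\mu\psi-C+\big(2\eps^{-2}-4C_1\eps^{-1}\big)e^{-x/(2\eps)}
\ge1+\eps^{-2}e^{-x/(2\eps)}.
$$
Take $\eps$ so small that $\delta_\eps e^{\mu T}\le1$. On any interval
$[0,t_0]$ on which $\|r(t)\|_1\le\delta_\eps e^{\mu t}$, comparison and
\eqref{rem} give $|r|\le2C_1\delta_\eps e^{\mu t}\psi$. This implies
$\|r(t)\|_1\le\frac12\delta_\eps e^{\mu t}$. By continuity, both bounds hold
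on $[0,T]$. Consequently $w(T)=\hat w(T)+r(T)\to\bar w(T)$ uniformly.
\end{proof}

Averaging also smooths the drift. If $\nu$ has a density $\pi\in C_c^1$ and
$a\ne0$, then
\begin{equation}\label{conv}
f_{\nu,a}(x,u)=\frac1{|a|\gamma(x)}\int f(s)\,
\pi\Big(\frac{s-u}{a\gamma(x)}\Big)\,ds.
\end{equation}
Differentiating under the integral gives, with $C=C(\pi,L)$,
\begin{equation}\label{smooth}
|f_{\nu,a}|+|\partial_xf_{\nu,a}|+|a|\,|\partial_uf_{\nu,a}|
\le\frac C{|a|}\int_{u+a\gamma(x)\operatorname{supp}\pi}|f(s)|\,ds.
\end{equation}

\section{Proof of the controllability result}\label{sec:pos}

Our goal is to show that $0\in\cR_\tau(h)$ for all $h\in X$ and $\tau>0$. An
intermediate step will often be the property
\begin{equation}\tag{P}\label{P}
h(L)\in\cR_\tau(h)\qquad\text{for all }h\in X\text{ and }\tau>0.
\end{equation}
All trajectories below are provided by Lemma~\ref{lem:wp}(i), and $B$ denotes
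the drift along the trajectory under consideration.

\subsection{Strong averaged drifts}

\begin{lemma}\label{lem:sweep}
\begin{enumerate}
\item[(i)] Suppose that for all $R,M\ge1$ there is a centred measure with
$f_\nu\le-M$ on $[0,L]\times[-R,R]$. Then $0\in\cR_\tau(h)$ for all $h\in X$
and $\tau>0$.
\item[(ii)] If the same assumption holds with $f_\nu\ge M$ instead, then
\eqref{P} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $R\ge\|h\|_\infty$ and use the admissible law given by $f_\nu$. The
boundary values chosen below lie in $[-R,R]$, so $|w|,|Kw|\le R$.

(i) Let $d$ pass affinely from $h(0)$ to $0$ on $[0,\tau/2]$, and vanish
afterwards. Since $B\le-M$, the function $Re^{x-(M-1)(t-\tau/2)}$ is a
supersolution that dominates $|w|$ for $t\ge\tau/2$. Evaluate at $t=\tau$ and
let $M\to\infty$.

(ii) Given $\eta>0$, choose $A$ with $|h(x)-h(L)|\le\eta+A(L-x)^2$. On
$[0,L/M]$, let $d(t)=h(L)+(h(0)-h(L))(1-Mt/L)^2$. Since $B\ge M$, comparison
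gives
$$
|w-h(L)|\le\eta+A\big((L-x-Mt)_+^2+2t\big).
$$
At $t=L/M$ the right side equals $\eta+2AL/M$. Let $M\to\infty$, and then
$\eta\to0$.
\end{proof}

\subsection{Linear growth}

\begin{lemma}\label{lem:critical}
Suppose that $f$ is bounded below on $[0,\infty)$ and that $\av{f_+}{N}/N$
stays between two positive constants for large $N$. Then \eqref{P} holds.
\end{lemma}

\begin{proof}
The assumptions are invariant under translation, so let $h(L)=0$. Put
$R=\|h\|_\infty$, and fix $\eta\in(0,1/3)$ and $\tau\le1$. It suffices to
reach a state with $\|w\|_\infty\le4\eta$ by time $\tau$ under an admissible
law.

\smallskip\noindent\emph{Choice of the law.}
Let $\pi\in C_c^1$ be a centred probability density, supported in
$[-1/(\sinh L\cosh L),\infty)$ and positive on $[0,\Lambda]$. Use
Theorem~\ref{thm:av} with $a[w]=m:=\int_0^L(R-w)\,dx$. If $w\le R$ and
$u=-Kw$, then \eqref{green} gives
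$$
m/\sinh L\le u+R\le m\coth L,\qquad|u_x|\le m.
$$
The arguments $u+\sigma m\gamma$, for $\sigma\in\operatorname{supp}\pi$,
therefore lie in $[-R,Cm]$. For $0\le\sigma\le\Lambda$ they cover
$[m\coth L,\Lambda m-R]$. Fix $\Lambda$ so large that the integral of $f_+$
over this last interval is at least $m^2$ for large $m$. We apply \eqref{conv}
and \eqref{smooth} for large $m$, and the local Lipschitz continuity of $f$
for bounded $m$. This yields positive constants $\alpha,C_0,C$ with
\begin{equation}\label{Bm}
\alpha(1+m)\le B+C_0\le C(1+m),\qquad|B_x|\le C(1+m).
\end{equation}

Let $N$ be large, $t_1=N^{-1/2}$ and $t_2=t_1+N^{-2}$. Constants below do not
depend on $N$. Take the continuous boundary value $d$ with $d(0)=h(0)$,
$d=R-N^2$ on $[N^{-2},t_1]$ and $d=0$ on $[t_2,\tau]$, affine in between. Then
$Y=R-w$ satisfies $0\le Y\le N^2$.

\smallskip\noindent\emph{The mass of the layer.}
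Let $\zeta=1-e^{-Nx}$ and $J=\int\zeta Y\,dx\le m$. On $[N^{-2},t_1]$,
\begin{align*}
J'&=\zeta'(0)N^2+\big((B\zeta-\zeta')Y\big)(t,L)
+\int\big(\zeta''-(B\zeta)_x\big)Y\,dx\\
&\ge N^3(1-e^{-NL})-C_0N^2-N^2m-CN(1+m)m.
\end{align*}
For $0<\theta<1/2$, splitting the integral at $x=\theta/N$ gives
$m\le\theta N+2J/\theta$. Thus $J\le\theta^2N$ implies $m\le3\theta N$. If
$\theta$ is fixed small enough, this in turn implies $J'\ge N^3/2$. Hence
$J\ge\theta^2N$ on $I_N=[2N^{-2},t_1]$. By \eqref{Bm}, there is $\kappa>0$
such that $B\ge M:=\kappa N$ for $t\in I_N$.

\smallskip\noindent\emph{Transport.}
Let $\beta=M$ on $I_N$ and $\beta=-C_0$ elsewhere, so that $B\ge\beta$. Put
$\Xi(t)=\int_0^t\beta$. Choose $L'<L$ and $A$ with
$|h|\le\eta+A(L'-x)_+^2$. On $[0,t_2]$, define
$$
\phi=\eta+A\big((L'-x-\Xi(t))_+^2+2t\big),\qquad
\psi=N^2\Theta(t)\,p,\qquad p=e^{-Mx}+Me^{-ML}(x+Mt),
$$
where $\Theta(0)=1$, $\Theta'=0$ on $I_N$, and $\Theta'=2M^2\Theta$ elsewhere.
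Then $1\le\Theta\le e^{6\kappa^2}$.

For large $N$, the function $\phi$ is a supersolution; the Neumann condition
holds because $\Xi\ge-3C_0N^{-2}$. So is $\psi$, because
$$
p_t-p_{xx}-Mp_x=0,\qquad-Mp\le p_x\le0,\qquad p_x(t,L)=0.
$$
On $[0,N^{-2}]$ we have $d\le h(0)\le\phi(t,0)$, and afterwards $d\le0$. Also
$-d\le N^2\le\psi(t,0)$. Therefore $-\phi-\psi\le w\le\phi$. Since
$\Xi(t_2)\to\infty$ and $t_2\to0$, we obtain for large $N$
\begin{equation}\label{after}
-3\eta-CN^2e^{-\kappa Nx}\le w(t_2,x)\le2\eta.
\end{equation}

\smallskip\noindent\emph{Estimates for the residual layer.}
From now on, time is counted from $t_2$. As $d=0$, the bound $w\le2\eta$
persists. The function $y=(-w-3\eta)_+$ vanishes at $x=0$ and satisfies
\begin{equation}\label{kato}
\int\big(y_t\varphi+y_x\varphi_x-By_x\varphi\big)\,dx\le0,\qquad
0\le\varphi\in H^1,\quad\varphi(0)=0.
\end{equation}
Its mass $n=\int y\,dx$ obeys $n\le m\le n+(R+1)L$, so \eqref{Bm} holds with
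$n$ in place of $m$. Now let $\zeta=e^{\lambda x}-e^{-(\lambda+C_0)x}$. Then
$\zeta''+C_0\zeta'=\lambda(\lambda+C_0)\zeta$ and
$\zeta'\ge\lambda e^{\lambda x}$. We fix $\lambda$ so large that
$(B+C_0)\zeta'+B_x\zeta\ge1+n$. The weight $\zeta$ is comparable to $x$. Set
$$
D=\int\zeta y\,dx,\qquad E=\int x^5y^2\,dx,\qquad S=\|x^2y\|_\infty .
$$
By \eqref{after}, $D(0)\le C$ and $E(0)\le CN^{-2}$. Taking $\varphi=\zeta$ in
\eqref{kato} and integrating by parts gives
\begin{equation}\label{eqD}
D'+n^2\le CD+C(1+n)S,
\end{equation}
where the last term comes from $x=L$. Taking $\varphi=x^5y$ gives
$$
E'+\int x^5y_x^2\,dx\le C\int x^3y^2\,dx+C(1+n)^2E.
$$
We also have $\int x^3y^2\le CSD$ and
$S^2\le\int|(x^4y^2)_x|\le5\int x^3y^2+\int x^5y_x^2$. It follows that
\begin{equation}\label{eqE}
E'+\tfrac12S^2\le CD^2+C(1+n)^2E.
\end{equation}
As long as $\int_0^tS^2\le1$, Gronwall's inequality, applied first to
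\eqref{eqD} and then to \eqref{eqE}, gives
\begin{equation}\label{apriori}
D(t)+\int_0^tn^2\le C,\qquad E(t)+\int_0^tS^2\le C(N^{-2}+t).
\end{equation}
By continuity, \eqref{apriori} holds on an interval $[0,T_0]$, where
$0<T_0\le\tau/2$ is independent of $N$.

\smallskip\noindent\emph{Dissipation.}
For every $\rho>0$ we have $\int xy\,dx\le\rho n+\rho^{-1}E^{1/2}$. Optimizing
in $\rho$ gives $D^4\le Cn^2E$. By \eqref{apriori},
$$
\int_0^{1/N}\frac{D(t)^4}{N^{-2}+t}\,dt\le C.
$$
So there is $t_N\le1/N$ with $D(t_N)^4\le C/\log N$, and also
$E(t_N)\le C/N$. Inequalities \eqref{eqD} and \eqref{eqE} imply
$$
(D^2+E)'+\tfrac14S^2\le C(1+n)^2(D^2+E).
$$
As $N\to\infty$, we deduce that $\sup_{[t_N,T_0]}D\to0$ and
$\int_{t_N}^{T_0}S^2\to0$. Then \eqref{eqD} gives $\int_{t_N}^{T_0}n^2\to0$.

Finally, take $\varphi=y$ in \eqref{kato}, and use
$\|y\|_2^2\le n\|y\|_\infty\le\sqrt L\,n\|y_x\|_2$. With $s=t-t_N$, we get
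$$
\big(s^2\|y\|_2^2\big)'+\tfrac12s^2\|y_x\|_2^2
\le2Ln^2+C(1+n)^2s^2\|y\|_2^2 .
$$
Hence $\int_{t_N}^{T_0}s^2\|y\|_\infty^2\,dt\to0$. For large $N$ there is thus
a time at which $\|y\|_\infty\le\eta$. At that time $\|w\|_\infty\le4\eta$.
\end{proof}

\subsection{Moving the value at the uncontrolled endpoint}

The next lemma raises $w(t,L)$ by means of a travelling wave.

\begin{lemma}\label{lem:raise}
Let $c\in\mathbb R$, and let $F:[0,\infty)\to[1,\infty)$ be nondecreasing and
locally Lipschitz, with $\int_1^\infty ds/(sF(s))=\infty$. Suppose that for
each $H>0$ there is an admissible law such that $\cB[k](x)\le F(k(x)-c)$ for
all nonincreasing $k\in X$ with $c\le k\le c+H$. Then, for all $A,\tau>0$, the
set $\cR_\tau(c)$ contains a state $k$ with $k(L)=c+A$.
\end{lemma}

\begin{proof}
Extend $F$ by $F(0)$ to the negative half-line, and put $q=(L+A)/\tau$. Solve
$$
\omega'=-1-\int_0^\omega\big(q+F(s)\big)\,ds,\qquad\omega(0)=0.
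$$
For positive arguments, $\omega$ decreases to an equilibrium. For negative
arguments it exists globally, because $|\omega'|\le(2+q)\omega F(\omega)$ when
$\omega\ge1$. Moreover, $\omega'<0$ and $\omega(-A)\ge A$. The function
$\underline v(t,x)=\omega(x-qt)$ satisfies
$\underline v_t=\underline v_{xx}+F(\underline v)\underline v_x$.

Use the law corresponding to $H=\omega(-q\tau)$, with $w(0)=c$ and
$d(t)=c+\omega(-qt)$. Since $d$ increases, $c\le w(t,\cdot)\le d(t)$, and so
$w_x(t,0)\le0$. The derivative $p=w_x$ solves $p_t=(p_x+Bp)_x$ and is
nonpositive on the parabolic boundary. Testing with $p_+$ shows that
$w_x\le0$. Therefore $v=w-c$ satisfies $v_t\ge v_{xx}+F(v)v_x$, and
$$
P_{F(v)}(v-\underline v)\ge\big(F(v)-F(\underline v)\big)\underline v_x .
$$
The right side is a bounded multiple of $v-\underline v$. This difference is
nonnegative at $t=0$, vanishes at $x=0$, and has a positive derivative at
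$x=L$. By comparison, $v(\tau,L)\ge\omega(-A)\ge A$. We stop at a time when
$v(t,L)=A$.
\end{proof}

To lower $w(t,L)$, we let a large constant state carry a narrow negative pulse
across the interval.

\begin{lemma}\label{lem:pulse}
Suppose that $f$ is bounded above on $(-\infty,0]$, and that $\av{f_-}{-N}$ is
unbounded but is $O(N)$ as $N\to\infty$. For each $\tau>0$ there are
arbitrarily large constants $N$ such that $\cR_\tau(N)$ contains a state $k$
with $k(L)=0$.
\end{lemma}

\begin{proof}
\emph{Choice of the scale.}
The numbers $V_j=2^{-j}\int_{-2^{j+1}}^{-2^j}f_-$, $j\ge0$, are unbounded and
are $O(2^j)$. Given $n$, let $j$ maximize $V_j4^{-|j-n|}$. Then $V_j\ge V_n$,
and $V_i\le4^{|i-j|}V_j$ for all $i$. We work along a sequence of such indices
for which $N=2^j$ and $V=V_j$ tend to infinity.

Let $\pi\in C_c^1$ be a centred probability density, supported in
$[-1/(4\cosh L),\infty)$ and positive on $[0,2]$. Use Theorem~\ref{thm:av}
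with $a=-N$. Suppose that
\begin{equation}\label{window}
|w|\le N,\qquad-N\le u=-Kw\le-N/2 .
\end{equation}
Then $|u_x|\le LN$. The arguments $u-\sigma N\gamma$ lie in $[-CN,-N/4]$, and
for $0\le\sigma\le2$ they cover $[-2N,-N]$. By \eqref{conv}, \eqref{smooth}
and the choice of $j$, the function $\beta=-B/V$ satisfies, for large $N$,
$$
\alpha\le\beta\le C_2,\qquad|\beta_x|\le C_2,
$$
with $\alpha,C_2>0$ independent of $N$. In the variables $s=Vt$ and $v=w/N$,
the equation reads
$$
v_s+\beta v_x=V^{-1}v_{xx}.
$$
Start from $v=1$ and work on $0\le s\le s_1:=2+L/\alpha$. For
$0<\delta<1/2$, let $v(s,0)$ equal $-1$ for $|s-1|\le\delta$ and $1$ for
$|s-1|\ge2\delta$, and be affine in between. Then $|v|\le1$.

\smallskip\noindent\emph{Persistence of \eqref{window}.}
Let $Y=1-v$ and $\zeta=1-e^{-C_2Vx}$. While \eqref{window} holds, we have
$V^{-1}\zeta''+\beta\zeta'\le0$. The boundary terms at $L$ have a favourable
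sign, so
$$
\frac d{ds}\int\zeta Y\,dx\le C_2Y(s,0)+C_2\int\zeta Y\,dx .
$$
It follows that $\|Y(s)\|_1\le8C_2\delta e^{C_2s_1}+2/(C_2V)$. Fix $\delta$ so
small that this is at most $\frac14\tanh L$ for large $V$. Then
$u=-N+NKY\in[-N,-3N/4]$. By continuity, \eqref{window} holds on $[0,s_1]$.

\smallskip\noindent\emph{Arrival of the pulse.}
Set $\beta(s,x)=\beta(s,0)$ for $x<0$, and solve $\xi'=\beta(s,\xi)$ with
$\xi(1)=0$. This curve reaches $L$ at a time $s_*<s_1$, and
$|\xi(s)|\ge\alpha|s-1|$. On $[0,s_*]$, the function
$$
\phi=-1+\frac2{(\alpha\delta)^2}\,e^{2C_2s}\Big((x-\xi(s))^2+\frac{2s}V\Big)
$$
satisfies $\phi_s+\beta\phi_x\ge V^{-1}\phi_{xx}$ and $\phi_x(s,L)\ge0$. It
dominates $v$ at $s=0$ and at $x=0$. Hence $v(s_*,L)\le-1+C/V<0$ for large
$N$. So $w(t,L)$ vanishes at some time $t\le s_1/V\le\tau$.
\end{proof}

\subsection{Completion of the argument}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
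By translation, we may take the target to be $0$. We first show that
$0\in\cR_\tau(h)$ for all $h\in X$ and $\tau>0$.

Let $\nu_N^+$ and $\nu_N^-$ be the uniform probability measures on $[0,N]$ and
$[-N,0]$, and put $\ell=2\cosh L$. For a continuous $\phi\ge0$, $|u|\le R$ and
$N\ge2R\ge2$, a change of variable gives
\begin{equation}\label{means}
\ell^{-1}\av{\phi}{\pm N/2}-C_R
\le\int\phi(u+\sigma\gamma(x))\,\nu_N^\pm(d\sigma)
\le\ell\av{\phi}{\pm\ell N}+C_R,
\end{equation}
with $C_R$ independent of $N$. We apply this to $\phi=f_\pm$ and to the
centred measure
$$
\nu=\frac{N_2\,\nu_{N_1}^-+N_1\,\nu_{N_2}^+}{N_1+N_2},\qquad N_1,N_2\ge2R.
$$

\smallskip\noindent\emph{The case in which \eqref{A} holds.}
By reflection, assume $\inf_{s<0}\av fs=-\infty$. Then $q(N):=\av{f_-}{-N}$ is
unbounded, and \eqref{S} shows that $f$ is bounded above on $(-\infty,0]$. Put
$p(N)=\av{f_+}{N}$. For $|u|\le R$, \eqref{means} gives
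$$
f_\nu\le C_R+\frac{\ell N_1\,p(\ell N_2)-\ell^{-1}N_2\,q(N_1/2)}{N_1+N_2}.
$$
If $\liminf p(N)/N=0$, fix $N_1$ with $q(N_1/2)$ large and let $N_2\to\infty$
along a suitable sequence. If $\limsup q(N)/N=\infty$, fix $N_2$ and let
$N_1\to\infty$ along a suitable sequence. In both cases
Lemma~\ref{lem:sweep}(i) applies, and we are done.

Otherwise, $p(N)\ge\alpha N$ and $q(N)\le CN$ for large $N$, with $\alpha>0$.
By \eqref{S}, $f$ is then bounded below on $[0,\infty)$, and
$$
f_\nu\ge-C_R+\frac{\ell^{-1}N_1\,p(N_2/2)-\ell N_2\,q(\ell N_1)}{N_1+N_2}.
$$
If $\limsup p(N)/N=\infty$, this bound with $N_1$ fixed and
Lemma~\ref{lem:sweep}(ii) give \eqref{P}. If not, Lemma~\ref{lem:critical}
gives \eqref{P}. Moreover, $k\ge c$ implies $-Kk\le-c$, so
Lemma~\ref{lem:raise} applies to every $c$ with the law $\cB_0$ and a constant
$F$.

Choose $N>h(L)$ from Lemma~\ref{lem:pulse} for the time $\tau/5$. We now make
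five moves, each of duration at most $\tau/5$. By \eqref{P} we pass from $h$
to $h(L)$. Lemma~\ref{lem:raise} raises the value at $L$ to $N$, and \eqref{P}
leads to the constant $N$. Lemma~\ref{lem:pulse} lowers the value at $L$ to
$0$, and \eqref{P} leads to the constant $0$. By \eqref{trans},
$0\in\cR_\tau(h)$.

\smallskip\noindent\emph{The case in which \eqref{B} holds and \eqref{A} fails.}
By \eqref{S}, the means $\av{f_-}{s}$ are now bounded for $s\ne0$.

Suppose first that $\av{f_+}{s}$ is bounded too. Fix a centred measure $\nu_0$
with a $C_c^1$ density. By \eqref{smooth},
$$
|f_{\nu_0,N}|+|\partial_xf_{\nu_0,N}|+N|\partial_uf_{\nu_0,N}|\le C
\qquad\text{for }|u|\le N.
$$
Along a subsequence, $f_{\nu_0,N}$ converges locally uniformly to a continuous
function $b(x)$ independent of $u$. The constant law $\cB\equiv b$ is
therefore admissible, and Lemma~\ref{lem:linear} gives $0\in\cR_\tau(h)$.

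Suppose next that $\av{f_+}{s}$ is unbounded. Then \eqref{means} with
$N_1=N_2$ and Lemma~\ref{lem:sweep}(ii) give \eqref{P}. By \eqref{trans} and
reflection, it suffices to start from a constant $c<0$ and to raise the value
at $L$ to $0$. Use Theorem~\ref{thm:av} with
$$
a[k]=Kk(L),\qquad\nu=(1-\theta)\delta_1+\theta\delta_{1-1/\theta},\qquad0<\theta<1.
$$
Let $k$ be nonincreasing with $c\le k\le c+H$, and let $u=-Kk$. For
$\sigma=1$ the argument of $f$ is $u(x)-u(L)\gamma(x)$. By \eqref{volterra},
its modulus is at most $(|c|+k(x)-c)\cosh L$. Thus
$$
\cB[k](x)\le f^*\big((|c|+k(x)-c)\cosh L\big)+\theta f^*(C_H/\theta),
$$
where $C_H$ depends only on $H$, $c$ and $L$. Condition \eqref{B} implies
$\liminf_{s\to\infty}f^*(s)/s=0$, so $\theta$ can be chosen to make the last
term at most $1$. Lemma~\ref{lem:raise} then applies with
$F(s)=1+f^*((|c|+s)\cosh L)$. Again $0\in\cR_\tau(h)$.

\smallskip\noindent\emph{Bounded data and the exact final state.}
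Let $w_0\in L^\infty(0,L)$. System \eqref{sys} with $g=0$ has a weak solution.
Indeed, for $v$ in the set $\{v\in L^2(Q):|v|\le\|w_0\|_\infty\}$, solve the
linear Neumann problem with drift $f(-Kv)$. By the maximum principle and the
energy estimate \cite[Proposition 2.2]{Bapu}, this defines a continuous
compact map of the set into itself, and Schauder's theorem applies.

The function $tw$ solves the Neumann heat equation with zero initial value and
an $L^2$ source. Hence, for some $t_0<T/4$, we have $w(t_0)\in H^2$ and
$w_x(t_0,L)=0$, so $w(t_0)\in X$. Since $0\in\cR_{T/4}(w(t_0))$, a
$\cB_0$-trajectory leads before time $T/2$ to a state that satisfies the
smallness condition of Theorem~\ref{thm:local} for the time $T/2$. We apply
that theorem and then continue by zero. The concatenation is a weak solution
with a bounded control and $w(T)=0$. Finally, $u(T)=-Kw(T)=0$.
\end{proof}

\section{Proof of the obstruction}\label{sec:neg}

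Assume \eqref{C}. Then $f(s)\to+\infty$ as $|s|\to\infty$, and $f\ge-C_0$ for
some $C_0>0$. Let $w$ be a weak solution with $w_0\equiv c$, extended by $c$
to negative times. The drift $B=f(u)$ is bounded. By local parabolic
regularity, $w_t$ and $w_{xx}$ are locally in $L^4$ on
$(-\infty,T]\times(0,L]$, and $w$ is continuous there.

\subsection{A singular barrier}

Let $\eps\in(0,1)$ be a constant to be fixed below. Define
$$
\Lambda_0(y)=\min\{f_*(e^{y/2}),\,1+y_+^2\},\qquad
\frac1{\Lambda(y)}=\frac1\eps\int_0^\infty\frac{e^{-s}}{\Lambda_0(y-s)}\,ds .
$$
The function $\Lambda_0\ge1$ is continuous and nondecreasing, and
$(1/\Lambda)'=1/(\eps\Lambda_0)-1/\Lambda$. Hence
$\Lambda\le\eps\Lambda_0$ and $0\le\Lambda'\le\Lambda$. By \eqref{C}, both
$1/\Lambda_0$ and $1/\Lambda$ are integrable at $+\infty$. For $x>0$, define
$W(x)$ and $\lambda(x)$ by
$$
x=\int_{\log W(x)}^\infty\frac{dy}{\Lambda(y)},\qquad
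\lambda=\Lambda(\log W).
$$
Both functions tend to infinity as $x\to0$, and
\begin{equation}\label{W}
W'=-\lambda W,\qquad0\le(1/\lambda)'\le1,\qquad1/\lambda(x)\le x,\qquad
W''\le2\lambda^2W.
\end{equation}

\begin{lemma}\label{lem:touch}
There are $\eps\in(0,1)$ and $x_1\in(0,L/4)$, depending only on $f$ and $L$,
with the following property. If $A\ge1$, $t_0\le T$ and $|w-c|\le AW$ on
$(-\infty,t_0]\times(0,L/2]$, then $|w(t_0,x)-c|<AW(x)$ for $0<x\le x_1$.
\end{lemma}

\begin{proof}
We shall choose, in this order, an absolute constant $\delta$, an absolute
constant $\eps$, and $x_1$. Suppose that equality holds at some $x_0\le x_1$.
By reflection, assume $w(t_0,x_0)-c=H:=AW(x_0)$. Put $\lambda_0=\lambda(x_0)$
and $r=\delta/\lambda_0$. When $x_1$ is small, $H$ and $\lambda_0$ are large,
and
\begin{equation}\label{lamH}
\lambda_0\le1+\log^2H,\qquad\lambda_0\le\eps f_*(\sqrt H).
\end{equation}

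\smallskip\noindent\emph{Rescaling.}
On $\mathcal C=(-1,0]\times(-2,2)$, define
$$
v(s,y)=\frac{w(t_0+r^2s,x_0+ry)-c}{\delta H},\qquad
\phi(y)=\frac{AW(x_0+ry)}{\delta H}.
$$
By \eqref{W}, the ratios $\lambda/\lambda_0$ and $AW/H$ are $1+O(\delta)$ on
this cylinder. For small $\delta$, therefore,
$$
-2\le\phi'\le-\tfrac12,\qquad\phi''\le4\delta,\qquad
0\le\phi-v\le4/\delta,\qquad v(0,0)=\phi(0).
$$
Moreover, $v_s=v_{yy}+bv_y$, where $b=rf(u)\ge-\delta$ if $x_1$ is small.
Consider the subsets of $\mathcal C$ given by
$$
E_1=\{|y|<1,\ \phi-v\ge\tfrac1{16}\},\qquad
E_2=\{|y|<1,\ |u|\ge\sqrt H\},\qquad E=E_1\cup E_2 .
$$

\smallskip\noindent\emph{Each time slice $E(s)$ has measure at least $2^{-10}\delta$.}
Fix $s$ with $|E_1(s)|\le2^{-10}\delta$. For $|y|\le1/2$,
$$
v(s,y)-v(s,y+\tfrac14)\ge\tfrac18-(\phi-v)(s,y)
\ge\tfrac1{16}-\tfrac4\delta\mathbf 1_{E_1}(s,y).
$$
Let $\rho=r/4\le1$ and $x\in[x_0,x_0+\rho)$. Subtract \eqref{threepoint} at
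$x+\rho$ from \eqref{threepoint} at $x$. The kernel has integral at least
$\rho^2$ and is bounded by $2\rho$. We obtain
\begin{align*}
u(x-\rho)+(1+2\cosh\rho)\big(u(x+\rho)-u(x)\big)-u(x+2\rho)
&\ge\delta H\Big(\frac{\rho^2}{16}
-\frac4\delta\cdot2\rho\cdot2^{-10}\delta r\Big)\\
&=\frac{\delta^3H}{512\lambda_0^2}.
\end{align*}
By \eqref{lamH}, this exceeds $11\sqrt H$ if $x_1$ is small. The moduli of the
coefficients on the left add up to less than $11$. So, for each such $x$, we
have $|u|\ge\sqrt H$ at one of the four points. Thus $|E_2(s)|\ge1/4$, which
proves the claim.

\smallskip\noindent\emph{Lowering the barrier.}
Put $k(s,\cdot)=\mathbf 1_{E(s)}/|E(s)|$. Then $\|k(s)\|_1=1$,
$k\le2^{10}/\delta$ and $\|k(s)\|_2\le32\delta^{-1/2}$. Let $\psi$ solve
$\psi_s-\psi_{yy}=k$ in $\mathcal C$, with zero values on the parabolic
boundary. The Dirichlet heat kernel $\mathcal G$ of $(-2,2)$ is bounded below
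by a positive constant for times in $[1/2,1]$ and points in $[-1,1]$. It also
satisfies $\mathcal G(s,y,y')\le Cs^{-1/2}$ and
$\|\partial_y\mathcal G(s,y,\cdot)\|_2\le Cs^{-3/4}$. Hence, with absolute
constants $\alpha,C>0$,
$$
\psi(0,0)\ge\alpha,\qquad0\le\psi\le C,\qquad|\psi_y|\le C\delta^{-1/2}.
$$
Set
$$
\bar v=\phi+8\delta(1+s)-9\delta\psi/\alpha .
$$
Fix $\delta$ so small that $\bar v>\phi-\frac1{16}$ and
$-3\le\bar v_y\le-\frac14$. We have
\begin{equation}\label{lower}
\bar v_s-\bar v_{yy}-b\bar v_y\ge4\delta-9\delta k/\alpha+b\,|\bar v_y|.
\end{equation}
Outside $E$, the right side is at least $4\delta-3\delta>0$. On $E_2$,
\eqref{lamH} gives $b\ge r(f_*(\sqrt H)-1)\ge\delta/(2\eps)$. The right side of
\eqref{lower} is nonnegative there once we fix $\eps$ with
$\delta/(8\eps)\ge9\cdot2^{10}/\alpha$. On $E_1$ we have $v<\bar v$.

Thus $\bar v_s-\bar v_{yy}-b\bar v_y\ge0$ almost everywhere on
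$\{v>\bar v\}$. Also $v\le\bar v$ on the parabolic boundary. Testing with
$(v-\bar v)_+$ gives $v\le\bar v$ in $\mathcal C$. But
$\bar v(0,0)\le\phi(0)-\delta<v(0,0)$, a contradiction.
\end{proof}

\subsection{The universal bound}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Modify $W$ on $(L/2,L]$ so that it remains $C^2$, positive and nonincreasing,
and satisfies $W'(L)=0$. Choose $\kappa\ge0$ with $\kappa W\ge W''-C_0W'$ on
$[x_1,L]$. Since $B\ge-C_0$, the function $e^{\kappa t}W$ is a supersolution
on that interval. We claim that
\begin{equation}\label{KO}
|w(t,x)-c|<e^{\kappa t}W(x),\qquad0\le t\le T,\quad0<x\le L.
\end{equation}
The quotient of the left side by the right side is continuous, vanishes at
$t=0$, and tends uniformly to zero as $x\to0$. Suppose that it first reaches
$1$ at time $t_0$. Lemma~\ref{lem:touch}, applied at each $t\in[0,t_0]$ with
$A=e^{\kappa t}$, shows that it is less than $1$ for $x\le x_1$. By
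comparison, on $[0,t_0]\times[x_1,L]$ it is bounded by its maximum on
$[0,t_0]\times\{x_1\}$, which is less than $1$. This contradiction proves
\eqref{KO}.

For $\mu>0$, the function
$$
e^{\kappa T}W(L-l)\,e^{(\mu^2+C_0\mu)t}\,\frac{\cosh(\mu(L-x))}{\cosh(\mu l)}
$$
is a supersolution on $[L-l,L]$. By \eqref{KO}, it dominates $|w-c|$ at
$x=L-l$, and hence throughout that interval. With $\mu=l/(2T)$ we obtain
$$
|w(T,L)-c|\le2W(L-l)\exp\Big(\kappa T+\frac{C_0l}2-\frac{l^2}{4T}\Big).
$$
Neither $W$ nor $\kappa$ depends on $c$, $g$ or $T$, so this is
\eqref{universal}. A constant state whose modulus exceeds the right side
cannot be steered to zero at time $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In both classes $f$ has limits at $\pm\infty$, so \eqref{S} holds. If one
limit is $-\infty$, then \eqref{A} holds. If both are finite, then \eqref{B}
holds. In the remaining case, both limits are $+\infty$. For a polynomial,
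this means positive even degree and a positive leading coefficient, and
\eqref{C} holds. In class (ii), $f$ is then even and $f^*(s)=f_*(s)=1+f(s)$
for large $s$. Thus \eqref{B} or \eqref{C} holds, according as the stated
integral diverges or converges.
\end{proof}

\section{Comments and open questions}\label{sec:com}

\subsection{Nonlinearities that are not covered}

Conditions \eqref{B} and \eqref{C} use different envelopes of $f$, so our
theorems do not classify all locally Lipschitz functions. The simplest case
left open is $f(u)=e^u$, although $f(u)=-e^u$ is covered by
Theorem~\ref{thm:pos}. For $e^u$, Lemmas~\ref{lem:sweep}(ii)
and~\ref{lem:raise} both apply. The missing step is a fast decrease of
$w(t,L)$. Functions that violate \eqref{S} are also not treated.

\subsection{Control cost and other targets}

The controls in Theorem~\ref{thm:pos} may be very large and oscillate rapidly,
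and our proof gives no useful bound on their size. It would be interesting to
find the cost for large data, already for $f(u)=u$. We have considered only
constant targets. Controllability to nonconstant trajectories would need, in
particular, the local result near such trajectories that is left open in
\cite{Bapu}.

\subsection{Other boundary conditions}

Theorem~\ref{thm:av} uses the fact that $G(x,0)$ does not vanish. With a
homogeneous Dirichlet condition for $u$ at the controlled end, a thin layer of
bounded mass has no effect on $u$ in the limit. The Dirichlet problem of
\cite{AFS13} would therefore require a different construction.

\end{document}
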